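# The Limits of Meta-Learning Adversarial Bandits on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a bandit linear optimizer on the Euclidean ball can gain from tasks with nearby optima. Khodak et al. (2023) bound the task-averaged regret in this setting by a function of the variance of the estimated optima. We prove a lower bound for every distribution of distances from the true optima to a center, and match it up to logarithmic factors without knowing the center or the distances. For example, with $m$ rounds per task in dimension $d\le m$, a fraction $p$ of arbitrary outliers costs $\sqrt{pm}+p\sqrt{dm}$. This rate requires losses that are oblivious within each task. If losses may react to the learner, which the usual mirror descent analysis permits, the cost becomes $\min\{pm,\sqrt{pdm}\}$. For reactive losses we also characterize the attainable trade-offs between the regrets at different optima, and hence the optimal task-averaged regret for general distributions of optima.

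## 1 Introduction

An online meta-learner faces $T$ tasks of $m$ rounds each and tries to make its average regret small when the tasks resemble one another. Khodak et al. [15] gave guarantees of this kind for adversarial bandits by tuning online mirror descent (OMD) across tasks. For bandit linear optimization on the unit ball of $\mathbb R^d$, their Corollary 4.1 bounds the task-averaged regret by

$$\min_{\varepsilon\in[1/m,1]}4d\sqrt{2m\log\Big(1+\frac{\delta}{2\varepsilon+\varepsilon^2}\Big)}+\varepsilon m+\tilde O\Big(\frac{dm}{T^{1/4}}+\frac{dm^{3/2}}{T^{3/4}}\Big).\tag{1}$$

Here $\delta$ is the expected variance of the optima *estimated* by the algorithm. They give no lower bound, and they ask whether one can adapt to the true optima. We find the best guarantee that can be stated in terms of the distances from the true optima to a center.

### 1.1 Main contributions

Suppose the optimum of task $t$ lies within $\Delta_t$ of some unit vector. In the model of [15], we show that the optimal task-averaged regret as $T\to\infty$ is, up to logarithmic factors and an additive constant,

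$$\min_{\beta\ge1}\Big\{\beta+\frac1T\sum_{t=1}^T\min\Big\{m\Delta_t^2,\ \sqrt{dm}+\frac m\beta\Big\}\Big\}.\tag{2}$$

The lower bound (Theorem 3.1) holds for every distribution of the distances. The upper bound (Theorem 2.2) needs no prior knowledge and has overhead $\tilde O(dm/T^{1/3})$.

The term $m/\beta$ in (2) contains no factor of $d$. A learner can notice that a task is an outlier, and finance the work of solving it, at a price independent of the dimension. If losses may react to the learner within a task, then $\sqrt{dm}+m/\beta$ must be replaced by $dm/\beta$ (Corollary 4.2).

The table compares asymptotic rates for $m\ge d^2$ and $\delta,p\ge1/m$, omitting logarithms. We evaluate (1) at the true variance.

| Task optima | Formula (1) | Optimal, oblivious | Optimal, reactive |
|---|---|---|---|
| Variance at most $\delta$ | $\min\{(d^2m^2\delta)^{1/3},d\sqrt m\}$ | $\min\{\delta m,\sqrt{dm}\}$ | $\min\{\delta m,\sqrt{dm}\}$ |
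| Equal, except for a fraction $p$ | $\min\{(d^2m^2p)^{1/3},d\sqrt m\}$ | $\sqrt{pm}+p\sqrt{dm}$ | $\min\{pm,\sqrt{pdm}\}$ |

For $p=1/d$ and large $m$, the second row reads $d\sqrt m$, $\sqrt{m/d}$, and $\sqrt m$.

The reactive column comes from a more general result. Theorem 4.1 describes which regret guarantees $B(x)$ can hold simultaneously for all optima $x$ in a given set. It loses only powers of $\log m$, and an additive $\sqrt m$ for sets of large diameter. It also shows that two distributions of optima with identical entropies can differ in optimal regret by a factor of about $\sqrt d$.

### 1.2 Related work

The closest work is [15], which tunes the barrier method of Abernethy et al. [1] by learning regret upper bounds, following [14]. Our meta-learner also learns regret upper bounds, for a different base-learner. Li et al. [17] study a contextual version of the online-within-online problem.

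For a single task on the ball, Bubeck et al. [4] obtain regret $O(\sqrt{dm\log m})$. We use their algorithm as a fallback and adapt their sampling scheme. Jacobsen et al. [13] prove a lower bound matching it up to logarithms, and Mayo [20] gives a high-probability upper bound. Shamir [21] showed that this rate depends on the ball being centered at the origin, a property our upper bounds also use.

Lattimore [16] characterized the attainable regret trade-offs for stochastic $d$-armed bandits. There, regret $\beta$ against one arm forces regret of order $\min\{m,dm/\beta\}$ against another. We show that on the ball this law holds for reactive losses and fails for oblivious ones. The two kinds of adversary also differ for switching regret [19, 22].

Our base-learner becomes more aggressive only after earning a profit, as in Even-Dar et al. [9]. It uses random linear sketches [2], which are known to fail on adaptive inputs [12]. Foster et al. [10] used the related idea that testing a linear model can be cheaper than learning it. For reactive losses we combine chained exponential weights [5, 11], dilated bonuses [18], and a penalty in the spirit of the correction terms of [7].

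## 2 Learning to insure a prediction

Let $d,m\ge2$. We work with gains, the negatives of losses. On round $i$ of task $t$, the learner picks $a_{t,i}$ and the adversary picks $g_{t,i}$, both in the unit ball. The learner observes only $\langle g_{t,i},a_{t,i}\rangle$.

Write $G_t=\sum_ig_{t,i}$. The **optimum** $x_t$ is a unit vector with $G_t=\|G_t\|x_t$, and the **task-averaged regret** is

$$\bar R_T=\frac1T\,\mathbb E\sum_{t=1}^T\sum_{i=1}^m\langle g_{t,i},x_t-a_{t,i}\rangle.$$

Playing a fixed unit vector $c$ throughout task $t$ has regret

$$r_t(c)=\tfrac12\|G_t\|\,\|x_t-c\|^2\le\tfrac m2\|x_t-c\|^2.\tag{3}$$

A task is **oblivious** if all its gains are fixed when it begins. They may depend on earlier tasks, so this is the model of [15]. A task is **reactive** if only $x_t$ is fixed when it begins. Its gains may depend on the learner's earlier actions, provided that $x_t$ is optimal at the end.

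Throughout, $C$ denotes a universal constant that may change between uses, and $\tilde O$ hides powers of $\log(dm)$. Proofs are in the Appendix.

### 2.1 A base-learner built from one-dimensional scouts

The base-learner receives a predicted optimum $c$ and a budget $\beta$. It never does much worse than $c$, and it limits the damage when $c$ is wrong.

**Theorem 2.1** (cf. Appendix A). *For every unit vector $c$ and $\beta\ge1$, there is a polynomial-time learner such that on every oblivious task, with optimum $x$,*

$$\mathbb E\sum_{i=1}^m\langle g_i,c-a_i\rangle\le\tilde O(\beta),\qquad\mathbb E\sum_{i=1}^m\langle g_i,x-a_i\rangle\le\tilde O\Big(\sqrt{dm}+\frac m\beta\Big).$$

The construction rests on an identity. Let $w$ be a standard Gaussian vector, let $w^\perp$ be its component orthogonal to $c$, and put $\tau=\langle w,x-c\rangle$. Since $\langle c,x-c\rangle=-\frac12\|x-c\|^2$,

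$$\langle g,x-c\rangle=\mathbb E_w\big[\langle g,w^\perp\rangle\,\tau-\tfrac12\langle g,c\rangle\,\tau^2\big].\tag{4}$$

The advantage of $x$ over $c$ is therefore an average of payoffs in one-dimensional problems. A **scout** draws one $w$ and learns $\tau$ while risking a small stake. If $c$ is poor, a constant fraction of the scouts make a profit. That profit pays for a group with twice the total risk, and after logarithmically many doublings it pays for the algorithm of [4].

### 2.2 A meta-algorithm for tuning the prediction and the budget

Up to logarithms, Theorem 2.1 bounds the regret on task $t$ by $\beta+\min\{r_t(c),\sqrt{dm}+m/\beta\}$. We devote a small random fraction of the tasks to estimating this function, and run multiplicative weights over a grid of pairs $(c,\beta)$.

**Theorem 2.2** (cf. Appendix B). *There is a meta-learner, depending only on $d,m,T$, such that on every sequence of oblivious tasks*

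$$\bar R_T\le\tilde O\bigg(\mathbb E\min_{\|c\|=1,\,\beta\ge1}\Big\{\beta+\frac1T\sum_{t=1}^T\min\Big\{m\|x_t-c\|^2,\sqrt{dm}+\frac m\beta\Big\}\Big\}+\frac{dm}{T^{1/3}}\bigg).$$

## 3 Oblivious tasks

The first term of Theorem 2.2 cannot be improved by more than logarithmic factors, even if the center and the distribution of distances are known.

**Theorem 3.1** (cf. Appendix C.2). *Fix a unit vector $c$ and a finitely supported distribution $\Lambda$ on $[0,2]$. For every $T$ and every meta-learner, there are independent random oblivious tasks with $\|x_t-c\|\le\Delta_t$, where the $\Delta_t$ are i.i.d. from $\Lambda$, such that*

$$1+\bar R_T\ge\frac1{C\log m}\min_{\beta\ge1}\Big\{\beta+\mathbb E_{\Delta\sim\Lambda}\min\Big\{m\Delta^2,\sqrt{dm}+\frac m\beta\Big\}\Big\}.$$

We first apply this to the similarity measure of [15]. If $\bar x$ is the mean of the optima, their variance is $1-\|\bar x\|^2$, and

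$$\min_{\|c\|=1}\frac1T\sum_t\|x_t-c\|^2=2(1-\|\bar x\|)$$

lies between the variance and twice the variance. Taking $\beta\in\{1,\sqrt m\}$ in Theorem 2.2 and $\Delta\equiv\sqrt\delta$ in Theorem 3.1 gives the following.

**Corollary 3.1.** *If the optima have variance at most $\delta$, the optimal value of $1+\bar R_T$ as $T\to\infty$ is $\tilde\Theta(1+\min\{\delta m,\sqrt{dm}\})$.*

Thus a guarantee that depends only on the variance cannot substantially beat the better of two simple strategies: playing one fixed action, or solving every task from scratch.

More is possible when the distances are uneven, as with the outlier tasks considered for multi-armed bandits in [15, Section 3.3]. Taking $\Lambda$ supported on $\{0,2\}$ gives the next result.

**Corollary 3.2.** *Let $m\ge d$. Suppose each task is independently an arbitrary outlier with probability $p$, and all other tasks share an optimum. The optimal value of $1+\bar R_T$ as $T\to\infty$ is $\tilde\Theta(1+\sqrt{pm}+p\sqrt{dm})$.*

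## 4 Reactive tasks

The standard OMD bound against a fixed comparator remains valid for reactive losses. We now find the limit of all guarantees with this property.

Let $S$ be a nonempty subset of the unit sphere. A **profile** is a function $B:S\to[1,\infty)$. It is **attainable** if some single-task learner has expected regret at most $B(x)$ on every reactive task with optimum $x\in S$.

Write $S_b=\{y\in S:B(y)\le b\}$, and let $\mathbb B(x,\Delta)$ be the closed ball of radius $\Delta$ around $x$. Let $\mathcal P(A,r)$ be the largest size of a subset of $A$ with pairwise distances at least $r$.

**Definition 4.1.** A profile is **admissible** if, for all $x\in S$, $b\ge B(x)$, and $\sqrt{b/m}\le r\le\Delta$,

$$B(x)\,b\ \ge\ m\,\frac{r^2}{\Delta^2}\,\log\mathcal P\big(S_b\cap\mathbb B(x,\Delta),\,r\big).\tag{5}$$

Condition (5) charges $x$ for the entropy of the other optima, discounted by the square of their apparent separation $r/\Delta$ as seen from $x$.

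**Theorem 4.1** (cf. Appendices C.3 and D).

1. *If $B$ is admissible, then $C\log^2m\cdot B$ is attainable.*
2. *If $B$ is attainable, and either $\operatorname{diam}S\le1$ or $B\ge\sqrt m$ everywhere, then $C\sqrt{\log m}\cdot B$ is admissible.*

For a finitely supported distribution $\mu$ on the sphere, let $\Gamma(\mu)$ be the infimum of $\mathbb E_\mu B$ over admissible profiles on its support.

**Corollary 4.1** (cf. Appendix C.4). *Suppose tasks are reactive and their optima are i.i.d. from $\mu$. A learner that knows $\mu$ can ensure $\bar R_T\le C\log^2m\cdot\Gamma(\mu)$. Every meta-learner can be forced to satisfy*

$$e_\mu+\bar R_T\ge\frac{\Gamma(\mu)}{C\sqrt{\log m}},$$

*where $e_\mu=1$ if the support has diameter at most $1$, and $e_\mu=\sqrt m$ otherwise.*

**Corollary 4.2** (cf. Appendix C.4). *In the setting of Theorem 3.1, with reactive tasks and known $c$ and $\Lambda$, the optimal value of $1+\bar R_T$ is, up to powers of $\log m$,*

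$$\min_{\beta\ge1}\Big\{\beta+\mathbb E_{\Delta\sim\Lambda}\min\Big\{m\Delta^2,\frac{dm}\beta\Big\}\Big\}.$$

The measure $\Gamma$ is not a function of entropy. Let $d\ge3$, $p\le1/2$, and $r\le1/8$. Put mass $1-p$ at $c$. Spread mass $p$ uniformly over $2^{d-1}$ points that are $r/4$-separated and lie in a cap of radius $r$ centered at distance $1/2$ from $c$. For all large $m$ (cf. Appendix C.4),

$$\Gamma(\mu)=\Theta\big(\sqrt{pm}+r\sqrt{pdm}+p\sqrt{dm}\big).\tag{6}$$

The Shannon and Tsallis entropies of $\mu$ do not depend on $r$. Yet at $p=1/d$, varying $r$ changes (6) by a factor of order $\sqrt d$.

## 5 Conclusion and limitations

We have identified, up to logarithms, the best task-averaged regret on the sphere in terms of distances to a center. Reaching it requires an algorithm that exploits obliviousness within tasks.

Our characterization for general distributions of optima concerns reactive tasks and a known distribution. For oblivious tasks it gives only an upper bound, which Corollary 3.2 shows can be loose. We have not shown that the overhead $dm/T^{1/3}$ is optimal. Finally, although the base-learner of Theorem 2.1 is efficient, the other two algorithms use nets whose size can be exponential in $d$.

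## A The base-learner

### A.1 Construction

Let $L=\lceil C_1\log(dm)\rceil$, and let $C_1$ and $K$ be large universal constants. Put $\sigma_*=1/(144dL)$. If $\sigma_*<64L/m$, then $2m=O(L\sqrt{dm})$, and always playing $c$ proves Theorem 2.1. Assume otherwise.

**Levels.** A level has $k$ scouts, each with stake $\sigma$. The first level has $k=L$. Its stake is the smallest number $4^{-l}\sigma_*$, for an integer $l\ge0$, that is at least $\min\{\sigma_*,64L\beta^2/m\}$. Each later level quadruples $\sigma$ if $\sigma<\sigma_*$, and otherwise doubles $k$. The last level has $\sigma=\sigma_*$ and $dL/2<k\le dL$. There are at most $L$ levels.

For each level, define

$$\rho=\sqrt{mL/\sigma},\qquad\eta=L/\rho,\qquad\gamma=8\eta/\sigma\le1,\qquad R=k\sigma\rho.$$

Then $\eta m/\sigma=\rho$, and $R$ doubles from each level to the next. Moreover,

$$R_{\rm first}\le16L^2\beta,\qquad\tfrac L{24}\sqrt{dm}\le R_{\rm last}\le\tfrac L{12}\sqrt{dm},\qquad1\le\rho\le12L\sqrt{dm}+\tfrac m\beta.\tag{7}$$

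**Scouts.** Scout $j$ has an independent vector $w_j\sim\mathcal N(0,I/L)$. It keeps scores $F_j(\tau)$, initially zero, on the grid $\mathcal T=\frac1m\mathbb Z\cap[-1,1]$, and uses the distribution $p_j\propto e^{\eta F_j}$.

On each round, with sums taken over the active scouts of the current level, set

$$s_j=\gamma+\mathbb E_{p_j}\tau^2,\quad q_j=\frac{\sigma s_j}4,\quad s=\sigma\sum_js_j,\quad\bar a=\Big(1-\frac s2\Big)c+\sigma\sum_j(\mathbb E_{p_j}\tau)\,w_j^\perp.$$

Note that $s\le2k\sigma\le1/72$. The learner takes one of three kinds of action:

- With probability $\frac12$, it plays $c$. Call this event $E_0$.
- With probability $q_j$, it plays $\pm w_j^\perp/\|w_j^\perp\|$ with a random sign. Call this event $E_j$.
- With the remaining probability $\frac12-\frac s4$, it plays $(\bar a-c/2)/(\frac12-\frac s4)$.

The mean action is $\bar a$. If the third action is ever outside the ball, the learner plays $c$ for the rest of the task.

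The payoff of scout $j$ on round $i$ and its unbiased estimate are

$$f_{ij}(\tau)=\langle g_i,w_j^\perp\rangle\tau-\tfrac12\langle g_i,c\rangle\tau^2,\qquad\hat f_{ij}(\tau)=\frac{1_{E_j}}{q_j}\langle g_i,w_j^\perp\rangle\tau-1_{E_0}\langle g_i,c\rangle\tau^2.$$

The scout adds $\tilde f_{ij}(\tau)=\hat f_{ij}(\tau)+2\eta\tau^2/q_j$ to $F_j(\tau)$. The extra term is an optimistic bias, as in Exp3.P [3].

A scout **fires**, and becomes inactive, once $\max_\tau F_j(\tau)\ge K\rho$. A level is **completed** once at least $k/120$ of its scouts have fired, and the next level then replaces it. After completing the last level, the learner runs the ball algorithm of [4]. Over at most $m$ rounds, that algorithm has expected regret at most $C\sqrt{dm\log m}$ against every fixed action.

### A.2 Properties of the random directions

**Lemma A.1.** *Fix an oblivious task with optimum $x$. With probability at least $1-1/m$, every level satisfies the following.*

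1. *$|\langle g_i,w_j^\perp\rangle|\le1$ and $|\langle w_j,x-c\rangle|\le1$ for all $i,j$.*
2. *The matrix with columns $w_j$ has operator norm at most $3\sqrt d$.*
3. *For every interval $I$ of rounds, at least $k/120$ scouts satisfy*
$$\sum_{i\in I}f_{ij}(\langle w_j,x-c\rangle)\ge\frac1L\sum_{i\in I}\langle g_i,x-c\rangle.$$

*Proof.* Each inequality in item 1 fails with probability at most $2e^{-L/8}$. A standard Gaussian $d\times k$ matrix has norm above $\sqrt d+\sqrt k+\sqrt L$ with probability at most $e^{-L/2}$ [8], which gives item 2.

In item 3, the left side is a quadratic form in $w_j$, and by (4) the right side is its mean. Their difference has the form $Z=\sum_l\lambda_l(\xi_l^2-1)$ with independent standard normals $\xi_l$, so $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. By Hölder's inequality and Cauchy–Schwarz,

$$\sqrt{\mathbb EZ^2/15}\le\mathbb E|Z|=2\mathbb EZ_+\le2\sqrt{\mathbb EZ^2\,\Pr(Z\ge0)}.$$

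Thus $\Pr(Z\ge0)\ge1/60$, which also holds if $Z\equiv0$. By Chernoff's bound, item 3 fails for a given interval and level with probability at most $e^{-k/480}\le e^{-L/480}$. A union bound finishes the proof. ∎

The failure event changes expected regret by at most $2$, so we condition on directions satisfying the lemma.

The third action is then feasible. The component of $\bar a$ orthogonal to $c$ has squared norm at most $9d\sigma^2\sum_js_j\le s/16$, while $(\frac12-\frac s4)^2-(\frac12-\frac s2)^2\ge s/16$.

### A.3 Proof of Theorem 2.1

**Regret against $c$.** Fix a scout and drop its index. Since $2\eta\le q\le1/4$, we have $|\eta\hat f|\le\frac12$ and $|\eta\tilde f|\le1$. Conditionally on the past,

$$\mathbb E\hat f(\tau)^2\le2\tau^2/q,\qquad\mathbb E\tilde f(\tau)^2\le5\tau^2/q,\qquad\mathbb E_p\tau^2/q\le4/\sigma.$$

Consider the potential $\Phi=\eta^{-1}\log\big(|\mathcal T|^{-1}\sum_\tau e^{\eta F(\tau)}\big)$. Because $e^z\le1+z+z^2$ for $|z|\le1$, its expected increment is at most $\mathbb E_pf_i+28\eta/\sigma$.

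The scout's contribution to $\langle g_i,\bar a-c\rangle$, which we call its earnings, is at least $\sigma(\mathbb E_pf_i-4\eta/\sigma)$. Also $\Phi\ge\max F-\rho$ and $\max F\ge F(0)=0$. Summing over the scout's active rounds, its expected earnings given that its level starts are at least

$$\sigma\rho\,\big(K\Pr(\text{it fires}\mid\text{its level starts})-33\big).$$

The expected earnings of a level are therefore at least

$$R\Big(\frac K{120}\Pr(\text{it is completed})-33\Pr(\text{it starts})\Big).\tag{8}$$

For large $K$, the positive term of each level covers the negative term of the next. By (7), the positive term of the last level covers the regret of the fallback algorithm. The expected regret against $c$ is thus at most $33R_{\rm first}=O(L^2\beta)$.

**Regret against $x$.** We have $\mathbb Ee^{-\eta\hat f(\tau)}\le\exp(-\eta f(\tau)+2\eta^2\tau^2/q)$. Hence $\exp\big(\eta\sum_i(f_i(\tau)-\tilde f_i(\tau))\big)$, with the sum over a scout's active rounds, is a supermartingale. By the maximal inequality and a union bound, with probability at least $1-1/m$,

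$$\sum_if_i(\tau)\le F(\tau)+L/\eta=F(\tau)+\rho$$

for all scouts, grid points, and times.

On this event, suppose the sum of $\langle g_i,x-c\rangle$ since the start of a level reaches $L(K+2)\rho$. By Lemma A.1, at least $k/120$ scouts have total payoff at least $(K+2)\rho$ at some $\tau\in[-1,1]$. Each $f_i$ is $2$-Lipschitz, so rounding $\tau$ to the grid costs at most $1\le\rho$ in total. Each of these scouts has therefore fired by this time, and the level is completed.

So every level contributes at most $L(K+2)\rho+2$ to $\sum_i\langle g_i,x-c\rangle$. By (8), the scouts' total expected earnings are at least $-33R_{\rm first}\ge-33R_{\rm last}$. Adding the fallback's regret and using (7) gives expected regret $O(L^3(\sqrt{dm}+m/\beta))$. ∎

## B The meta-algorithm

Let $\Theta$ be the product of a $1/\sqrt m$-net of the sphere and the powers of two in $[1,\sqrt m]$, chosen so that $\log|\Theta|=O(d\log m)$. With $L$ as above, put

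$$b_\beta=L(\sqrt{dm}+m/\beta),\qquad U_t(c,\beta)=\beta+\min\{r_t(c),b_\beta\}.$$

By Appendix A, the base-learner with parameters $\theta\in\Theta$ has expected regret at most $CL^3U_t(\theta)$.

To **survey** a task, play $\xi_i/\sqrt d$ with independent uniform $\xi_i\in\{\pm1\}^d$, and compute

$$\hat G_t=\sum_i\langle g_{t,i},\xi_i\rangle\xi_i,\qquad\hat U_t(c,\beta)=\beta+\min\{-\langle\hat G_t,c\rangle,\ b_\beta-\|\hat G_t\|\}.$$

Then $|\hat U_t|\le M:=2dm$.

**Lemma B.1.** *For a fixed task, $\bar U_t:=\mathbb E\hat U_t+\|G_t\|$ satisfies $U_t/4\le\bar U_t\le2U_t$.*

*Proof.* Each coordinate of $\hat G_t-G_t$ is centered and sub-Gaussian with variance proxy $m$. So $\|\hat G_t-G_t\|\le\sqrt{dmL}\le b_\beta/4$, except with probability $2de^{-L/2}$. Write

$$\hat U_t+\|G_t\|=\beta+\min\{r_t(c)+\zeta,\ b_\beta+\zeta'\},$$

where $\zeta=\langle G_t-\hat G_t,c\rangle$ is centered and $\zeta'=\|G_t\|-\|\hat G_t\|$.

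On the good event, $|\zeta|,|\zeta'|\le b_\beta/4$. If $r_t(c)\le b_\beta/2$, the expression then equals $U_t+\zeta$. Otherwise it is within $b_\beta/4\le U_t/2$ of $U_t$. Since $|\zeta|,|\zeta'|\le M$ always, the bad event changes the expectation by at most $1/4\le U_t/4$. ∎

*Proof of Theorem 2.2.* Put $\epsilon=d/T^{1/3}$. If $\epsilon>1$, the theorem follows from $\bar R_T\le2m$.

Otherwise we use label-efficient prediction [6]. Survey each task with probability $\epsilon$. Set $Y_t=\hat U_t/\epsilon$ on surveyed tasks and $Y_t=0$ on the others. On an unsurveyed task, run the base-learner with parameters drawn from

$$\pi_t\propto\exp\Big(-\alpha\sum_{t'<t}Y_{t'}\Big),\qquad\alpha=\frac{\sqrt{\epsilon d/T}}M.$$

Given the past and the current task, $Y_t$ has mean $\mathbb E_tY_t=\bar U_t-\|G_t\|$ and second moment at most $M^2/\epsilon$. Also $|\alpha Y_t|\le1$. Let $D=\log|\Theta|/\alpha+\alpha TM^2/\epsilon$. The inequality $e^z\le1+z+z^2$ gives both

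$$\mathbb E\sum_t\langle\pi_t,Y_t\rangle\le\mathbb E\min_\theta\sum_tY_t(\theta)+D\qquad\text{and}\qquad\mathbb E\max_\theta\sum_t(Y_t-\mathbb E_tY_t)(\theta)\le D.$$

The shifts $\|G_t\|$ do not depend on $\theta$, so

$$\mathbb E\sum_t\langle\pi_t,\bar U_t\rangle\le\mathbb E\min_\theta\sum_t\bar U_t(\theta)+2D.$$

Here $D=\tilde O(dmT^{2/3})$, and the surveys cost at most $2\epsilon mT=2dmT^{2/3}$ in expectation. Lemma B.1 and (3) now prove the theorem with the minimum restricted to $\Theta$. Rounding $c$ to the net, and rounding $\min\{\beta,\sqrt m\}$ down to a power of two, increases the objective by at most a constant factor. ∎

## C Lower bounds

### C.1 Completing a task with a prescribed optimum

Let $n=\lfloor m/2\rfloor$ and $\varsigma^2=1/(C_2\log m)$, for a large constant $C_2$. Write $\Pi_x$ for the orthogonal projection onto $x^\perp$.

An **experiment** consists of a random unit vector $X$, drawn first, and $n$ rounds with gains $g_i=\theta_i+Z_i$, where $\|\theta_i\|\le1/8$. Given $X$, $\theta_i$, $a_i$, and the past, $Z_i$ is a centered Gaussian whose covariance is determined by the past and has trace at most $2\varsigma^2$. We extend the learner arbitrarily to observations that no valid task could produce.

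**Lemma C.1.** *Every experiment yields a valid task with optimum exactly $X$ and expected regret at least*

$$\mathbb E\sum_{i\le n}\langle\theta_i,X-a_i\rangle-\frac2n\,\mathbb E\Big\|\sum_{i\le n}\Pi_X\theta_i\Big\|^2-C_0,$$

*where $C_0\ge1$ is universal. The task is oblivious if the experiment's gains do not depend on the actions.*

*Proof.* Follow the experiment for $n$ rounds, but use zero gains from the first round on which $\|Z_i\|>1/8$. By Gaussian concentration, this happens with probability at most $m^{-2}$.

Let $G$ be the sum of these $n$ gains and put $v=\Pi_XG/(m-n)$, so that $\|v\|\le1/4$. Use the gain $X/2-v$ on every remaining round. The total gain is then a positive multiple of $X$.

On each remaining round, the learner beats $X$ by at most $\sqrt{1/4+\|v\|^2}-1/2\le\|v\|^2$. If no truncation occurred, this advantage totals at most

$$\frac2n\Big\|\sum_i\Pi_X\theta_i\Big\|^2+\frac2n\Big\|\sum_iZ_i\Big\|^2,$$

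and the last term has expectation at most $4\varsigma^2$. The regrets of the task and of the experiment both have second moment $O(m^2)$. By Cauchy–Schwarz, the truncation event contributes $O(1)$. ∎

We also use two elementary facts. For a unit vector $c$, a vector $a$ in the ball, and $0\le z\le\|\Pi_ca\|^2$,

$$\frac z{\langle a,c\rangle^2+z}\le2(1-\langle a,c\rangle),\qquad1-\langle a,c\rangle=\tfrac12\|a-c\|^2+\t frac12(1-\|a\|^2).\tag{9}$$

The first, with $0/0=0$, holds because $\langle a,c\rangle^2+z\le1$ makes the ratio at most $1-\langle a,c\rangle^2$.

It suffices to prove lower bounds for a single task. Construct the tasks one after another, using independent randomness. After averaging over the earlier tasks, the meta-learner's behavior on task $t$ is that of a randomized single-task learner, and we choose task $t$ against this learner.

### C.2 Proof of Theorem 3.1

Fix a single-task learner. Let $B(\Delta)$ be $C_0$ plus the supremum of its expected regret over oblivious tasks whose optimum is within $\Delta$ of $c$. Put $\beta=B(0)$, so that $1\le\beta\le B(\Delta)$. We show that, for $\Delta>0$,

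$$B(\Delta)\ge\frac{\varsigma^2}C\min\{m\Delta^2,\sqrt{dm}\},\qquad B(\Delta)\ge\frac{\varsigma^2}C\min\{m\Delta^2,m/\beta\}.\tag{10}$$

Combining these three bounds and averaging over $\Delta\sim\Lambda$ proves the theorem. Let $r=\Delta/2$.

**First bound.** We use Assouad's method. Put $k=d-1$ and fix orthonormal coordinates on $c^\perp$. Draw $\omega$ uniformly from $\{\pm1\}^k$, and set

$$X=\sqrt{1-r^2}\,c+\frac{r\omega}{\sqrt k},\qquad\theta_i=\lambda X,\qquad\lambda=\min\Big\{\frac18,\frac\varsigma{r^2}\sqrt{\frac k{96n}}\Big\}.$$

Use noise covariance $\varsigma^2(cc^\top+\Pi_c/k)$. Note that $\|X-c\|^2\le2r^2$.

Let $D=\mathbb E\sum_{i\le n}(1-\langle X,a_i\rangle)$, and suppose that $D\le nr^2/8$. By (9),

$$\mathbb E\sum_i(1-\langle c,a_i\rangle)\le2D+2nr^2\le3nr^2.$$

Consider the KL divergences between the transcript under $\omega$ and under each of its $k$ single-coordinate flips. By the chain rule and (9), their sum, averaged over $\omega$, is

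$$\frac{2\lambda^2r^2}{\varsigma^2}\,\mathbb E\sum_i\frac{\|\Pi_ca_i\|^2}{k\langle c,a_i\rangle^2+\|\Pi_ca_i\|^2}\le\frac{12\lambda^2r^4n}{\varsigma^2}\le\frac k8.$$

By Pinsker's inequality, the average total variation distance is at most $1/4$. Each $a_i$ therefore fails to match the sign of $\omega$ on at least $3k/8$ coordinates in expectation. This gives $\mathbb E\|a_i-X\|^2\ge3r^2/8$ and $D\ge3nr^2/16$, a contradiction. Lemma C.1 now gives $B(\Delta)\ge\lambda nr^2/8$.

**Second bound.** We use a two-point change of measure, as in [16]. Choose a unit vector $e\perp c$, and set

$$y=\frac{c+re}{\sqrt{1+r^2}},\qquad\lambda=\min\Big\{\frac1{12},\frac{\varsigma^2}{2\beta r^2}\Big\}.$$

Experiment 0 has $X=c$ and $\theta_i=\lambda c$. Experiment 1 has $X=y$ and $\theta_i=\lambda(c+re)$. Both have noise covariance $\varsigma^2(cc^\top+ee^\top)$.

Let $R_0,R_1$ be the values of $\mathbb E\sum_i\langle\theta_i,X-a_i\rangle$ in the two experiments. Lemma C.1 gives $R_0\le\beta$ and $R_0,R_1\le B(\Delta)$. By (9), the transcript laws satisfy

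$$\mathrm{KL}(P_0\|P_1)\le\lambda r^2R_0/\varsigma^2\le1/2.$$

The average action $\bar a$ always satisfies

$$(1-\langle\bar a,c\rangle)+(1-\langle\bar a,y\rangle)\ge\|y-c\|^2/4\ge r^2/8.$$

Let $A$ be the event $1-\langle\bar a,c\rangle\ge r^2/16$. By Pinsker's inequality,

$$R_0+R_1\ge\frac{\lambda nr^2}{16}\big(P_0(A)+P_1(A^c)\big)\ge\frac{\lambda nr^2}{32}.$$

This proves (10). ∎

### C.3 Attainable profiles are admissible

The reactive adversary removes from its signal whatever the learner has already inferred. It can then imitate the resulting observations exactly in a task with a different optimum.

**Lemma C.2.** *Let $B$ be attainable, $x\in S$, and $r\le\Delta$. Suppose the projections under $\Pi_x$ of a finite set $Q\subseteq S_b\cap\mathbb B(x,\Delta)$ have pairwise distances at least $r$. If $r^2\ge Cb/m$, then*

$$B(x)\,b\ge\frac{\varsigma^2}C\,m\,\frac{r^2}{\Delta^2}\log|Q|.$$

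*Proof.* Assume $|Q|\ge2$. Set $\rho=8(b+C_0)/n$ and $\lambda=\rho/\Delta^2$. The hypothesis ensures $\rho\le r^2/144$.

**Experiment 1.** Draw $X$ uniformly from $Q$. Let $\nu_i$ be its posterior given the actions and observations before round $i$. The adversary can compute $\nu_i$ by Bayes' rule, and further conditioning on the learner's random seed does not change it.

Call round $i$ *active* if $\max_y\nu_i(y)<3/4$. Inactive rounds have zero gain. On an active round, let $\Sigma_i$ be the covariance of $\Pi_xX$ under $\nu_i$. Then

$$u_i:=\operatorname{tr}\Sigma_i\ge\tfrac12r^2\big(1-\max_y\nu_i(y)\big)\ge r^2/8.$$

Use

$$\theta_i=\lambda x+\frac\rho{u_i}\Pi_x(X-\mathbb E_{\nu_i}X),\qquad Z_i\sim\mathcal N\big(0,\varsigma^2(xx^\top+\Sigma_i/u_i)\big).\tag{11}$$

We have $\|\theta_i\|\le17\rho/r^2\le1/8$. On an active round, given the learner's information,

$$\mathbb E\langle\theta_i,X-a_i\rangle\ge\rho-\frac{\lambda\Delta^2}2=\frac\rho2,\qquad2\,\mathbb E\|\Pi_X\theta_i\|^2\le4\Big(\lambda^2\Delta^2+\frac{\rho^2}{u_i}\Big)\le\frac\rho4.$$

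Let $N$ be the expected number of active rounds. Lemma C.1 and Cauchy–Schwarz give $b\ge\rho N/4-C_0$, so $N\le n/2$. With probability at least $1/2$, the final posterior therefore has an atom of mass at least $3/4$. Its divergence from the prior is then at least the binary divergence $\mathrm{kl}(3/4,1/|Q|)\ge\frac16\log|Q|$. Hence the transcript carries at least $\frac1{12}\log|Q|$ nats about $X$.

A Gaussian observation carries information at most half its signal-to-noise ratio. Put $z_i=a_i^\top\Sigma_ia_i/u_i\le\|\Pi_xa_i\|^2$. By (9), an active round carries at most

$$\frac{\rho^2}{2\varsigma^2u_i}\cdot\frac{z_i}{\langle a_i,x\rangle^2+z_i}\le\frac{8\rho^2}{\varsigma^2r^2}(1-\langle a_i,x\rangle).$$

The chain rule now gives

$$D:=\mathbb E\sum_{i\text{ active}}(1-\langle a_i,x\rangle)\ge\frac{\varsigma^2r^2\log|Q|}{96\rho^2}.$$

**Experiment 0.** The optimum is now $x$. Compute $\nu_i$ from the transcript by the same formula. Use (11) with $X$ replaced on each round by a fresh draw from $\nu_i$.

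Given the transcript and the action, the next observation has the same law as in Experiment 1. The whole transcripts thus have the same law, and $D$ is unchanged. The vectors $\Pi_x\theta_i$ are now bounded martingale differences, so Lemma C.1 gives

$$B(x)\ge\lambda D-1-C_0.$$

Substituting the bound on $D$, and using $B(x)\ge1$ and $\rho\le Cb/m$, proves the lemma. ∎

*Proof of Theorem 4.1(2).* Let $Q\subseteq S_b\cap\mathbb B(x,\Delta)$ be $r$-separated, where $b\ge B(x)$, $r\le\Delta$, and $r^2\ge Cb/m$.

If $\operatorname{diam}S\le1$, then $\langle x,y\rangle\ge1/2$ for all $y\in S$. On this cap, $\Pi_x$ shrinks distances by a factor of at most two, so Lemma C.2 applies with $r/2$.

In general, choose a maximal $Q'\subseteq Q$ with $r/4$-separated projections. Points of $Q$ that project within $r/4$ of a common point have $x$-coordinates at least $r/2$ apart. Hence $|Q|\le(1+4/r)|Q'|\le5\sqrt m\,|Q'|$. Apply Lemma C.2 to $Q'$. If $B\ge\sqrt m$, then $B(x)b/m\ge1$, so the lost $\log(5\sqrt m)$ can be absorbed.

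In both cases,

$$m\frac{r^2}{\Delta^2}\log|Q|\le C\log m\cdot B(x)\,b.$$

This implies (5) for the profile $C\sqrt{\log m}\cdot B$ when $C$ is large enough. ∎

### C.4 Consequences

*Proof of Corollary 4.1.* For the upper bound, run the learner of Theorem 4.1(1) on every task. For the lower bound, fix a single-task learner. Its worst-case regret at optimum $x$, plus $e_\mu$, is an attainable profile. Apply Theorem 4.1(2) and average over $\mu$. ∎

*Proof of Corollary 4.2.* The profile $B(y)=\beta+\min\{5m\|y-c\|^2,2dm/\beta\}$ is admissible on the whole sphere. If $b<2dm/\beta$, then $S_b$ has diameter less than $\sqrt{b/m}$, and (5) is trivial. Otherwise $B(x)b\ge2dm$, while a volume comparison gives $\log\mathcal P\le d\log(1+2\Delta/r)\le2d\Delta^2/r^2$.

Conversely, fix a learner. Let $B(\Delta)$ be one plus its worst-case regret over reactive tasks with optimum within $\Delta$ of $c$. On the cap of radius $1/2$, the profile $y\mapsto\kappa B(\|y-c\|)$ is admissible for $\kappa=C\sqrt{\log m}$.

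A cap of radius $\Delta\le1/2$ contains $2^{d-1}$ points that are $\Delta/4$-separated. So (5) at $x=c$ gives either $\kappa B(\Delta)>m\Delta^2/16$ or $\kappa^2B(0)B(\Delta)\ge dm/C$. Monotonicity handles $\Delta>1/2$ and gives $B(\Delta)\ge B(0)$. Take $\beta=B(0)$ and average. ∎

*Proof of (6).* Given an admissible $B$, let $b$ be the larger of $B(c)$ and the median of $B$ on the cluster. Then $\mathbb E_\mu B\ge(B(c)+pb)/C$. For large $m$ we may assume $b\le mr^2/16$, since otherwise $pb$ already exceeds (6).

Condition (5) at $c$, with separations $3/8$ and $r/4$, gives $B(c)b\ge m(1+r^2d)/C$. At a cluster point it gives $b^2\ge dm/C$. These imply the lower bound.

For the upper bound, take $B(c)=\sqrt{pm(1+r^2d)}$ and $B=C(\sqrt{dm}+B(c)/p)$ on the cluster. Every packing has at most $2^d$ points, and a packing with separation above $2r$ has at most two. Any ball around $c$ that meets the cluster has radius at least $3/8$. These facts verify (5). ∎

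## D Attaining an admissible profile

### D.1 Stability of exponential weights

**Lemma D.1.** *Let $\|g\|\le1$, let $W$ be a standard Gaussian vector, and let $E$ be an independent event of probability $q$. Put $\hat g=1_E\langle g,W\rangle W/q$. Let $V$ be an independent centered vector with $\|V\|\le R$. For $\theta>0$, the quantity*

$$A=\theta^{-1}\,\mathbb E_{\hat g}\log\mathbb E_Ve^{\theta\langle\hat g,V\rangle}$$

*satisfies $A\le2\theta R^2/q$. If $4\theta R\le q$, then also $A\le8\theta\,\mathbb E\|V\|^2/q$.*

*Proof.* Assume $g\ne0$. Condition on $E$ and on $\xi=\langle W,g/\|g\|\rangle$, and put $t=\theta\|g\|\xi/q$. Apply Jensen's inequality to the component of $W$ orthogonal to $g$, and Hoeffding's lemma to the component of $V$ along $g$. The conditional expectation of the logarithm is then at most $t^2R^2(1+\xi^2)/2$. Since $\mathbb E(\xi^2+\xi^4)=4$, the first bound follows.

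For the second, use $\log z\le z-1$ and expand the exponential. The linear term vanishes, and $\mathbb E_W|\langle g,W\rangle\langle V,W\rangle|^k\le2^kk!\|V\|^k$. Hence

$$A\le\frac q\theta\,\mathbb E\sum_{k\ge2}\Big(\frac{2\theta\|V\|}q\Big)^k\le\frac{8\theta\,\mathbb E\|V\|^2}q.\qquad∎$$

### D.2 Proof of Theorem 4.1(1)

Regret is always at most $2m$, so we need only handle optima with $B(x)<m/2$. Assume there is one, and choose $x_*\in S$ with $B(x_*)\le2\inf B$. Let $J=\lceil\log_2m\rceil+5$ and $\epsilon=1/(C_3J)$, for a large constant $C_3$.

**The tree.** For each power of two $b\le m$ with $S_b\ne\emptyset$, take nested maximal $r$-separated subsets of $S_b$ for $r=4,2,1,\dots$, continuing while $r\ge\sqrt{b/m}$. Attach each point to a nearest point of the preceding subset. This defines a tree, and we give its leaves the *price* $b$.

Join these trees to a common root, together with one extra leaf $x_*$ of price $B(x_*)$. The depth and the root's degree are at most $J$.

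Each node $v$ has a point $z_v$ and a scale $r_v\le4$, and all leaves below it lie within $2r_v$ of $z_v$. For the root, take $z_v=x_*$ and $r_v=1$.

Give an internal node of the tree for $b$ the learning rate $\eta_v=\epsilon\log(\deg v)/b$, where $\deg v$ counts children. Give the root the rate $\epsilon B(x_*)/m$. We claim that, for every $x\in S$,

$$\eta_v\le\frac{4\epsilon B(x)}m\Big(1+\frac{\|x-z_v\|}{r_v}\Big)^2.\tag{12}$$

This is immediate at the root. The children of any other node are $r_v/2$-separated and lie within $r_v$ of $z_v$. So (12) follows from (5) at $x$ when $B(x)\le b$, and from (5) at $z_v$ otherwise. In particular, $\eta_v\le4\epsilon$.

**The learner.** Each internal node runs exponential weights over its children. Initial weights are uniform, except at the root, which gives weight $1-1/m$ to the leaf $x_*$ and splits the rest evenly.

On each round, the weights define a random path to a leaf $Y$. Let $P(v)$ be the probability that the path visits $v$, and let $\bar x_v=\mathbb E[Y\mid v\text{ is visited}]$. Write $\bar x=\mathbb EY$ and $u=1-\|\bar x\|^2$. Let $\gamma\le1$ be the expected price of $Y$ divided by $m$, and set

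$$q=1-(1-\gamma)\|\bar x\|\ge\max\{\gamma,u/2\}.$$

With probability $q$, play $W/\|W\|$ for a fresh Gaussian $W$. Otherwise play $\bar x/\|\bar x\|$. The mean action is $(1-\gamma)\bar x$, and the feedback determines the unbiased estimate $\hat g$ of Lemma D.1.

Let $\mathbb E_w$ denote the average over the children $w$ of $v$ under their current weights. Put $\operatorname{Var}_v=\mathbb E_w\|\bar x_w-\bar x_v\|^2\le4r_v^2$. By the law of total variance, $\sum_vP(v)\operatorname{Var}_v=u$. Define

$$s_v=\begin{cases}16\eta_v\operatorname{Var}_v/q&\text{if }32\eta_vr_v\le q,\\64\eta_vr_v^2/q&\text{otherwise,}\end{cases}\qquad h_v=s_v+\Big(1+\frac1J\Big)\mathbb E_wh_w,$$

with $h=0$ at the leaves. Node $v$ credits child $w$ with the gain $\langle\hat g,\bar x_w\rangle+h_w$. The root also subtracts $4b/m$ from each child whose leaves have price $b$.

**Bounding the bonuses.** By Markov's inequality, some leaf $x$ has $B(x)\le3\gamma m$ and $\|x-\bar x\|^2\le3u$. Then $\mathbb E\|Y-x\|^2\le8q$. We apply (12) with this $x$.

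If $\|x-z_v\|\le4r_v$, then $\eta_v\le300\epsilon\gamma$, so the first case in the definition of $s_v$ applies. These nodes contribute at most $C\epsilon\gamma u/q\le C\epsilon\gamma$ to $\sum_vP(v)s_v$.

For every other node, $s_v\le C\epsilon\gamma\|x-z_v\|^2/q$, and all leaves below $v$ are at distance at least $\|x-z_v\|/2$ from $x$. Such nodes at any one depth contribute at most $C\epsilon\gamma\,\mathbb E\|Y-x\|^2/q\le C\epsilon\gamma$.

For large $C_3$, it follows that

$$h_{\rm root}\le e\sum_vP(v)s_v\le CJ\epsilon\gamma\le\gamma.\tag{13}$$

Also, (12) and $\gamma\le q$ give $s_v\le C\epsilon$ at every node. Hence $0\le h_v\le1$ everywhere.

**Regret against a leaf.** Consider a non-root node with at least two children. Separate the two terms of its gains by Cauchy–Schwarz. Bound the first by Lemma D.1, with $\theta=2\eta_v$ and $R=4r_v$. Bound the second by $e^z\le1+z+z^2$, using $2\eta_vh_w\le1/J$. This gives

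$$\mathbb E_{\hat g}\,\frac1{\eta_v}\log\mathbb E_we^{\eta_v(\langle\hat g,\bar x_w\rangle+h_w)}\le\langle g,\bar x_v\rangle+h_v.$$

At the root, the penalties are at most $4$ and have mean $4\gamma$. The same calculation then gives an additional $-2\gamma$ on the right.

The exponential weights potential now shows that, for each child $w$ of a non-root node $v$ in the tree for $b$,

$$\mathbb E\sum_i\big(\langle g_i,\bar x_w\rangle+h_w\big)\le\mathbb E\sum_i\big(\langle g_i,\bar x_v\rangle+h_v\big)+\frac b\epsilon,$$

where $\bar x$ and $h$ depend on the round. This also holds trivially when $v$ has one child.

Sum these inequalities, and the one for the root, along the path to a leaf $y$ of price $b$. By (13), the term $-2\gamma$ pays both for $h_{\rm root}$ and for shrinking the mean action by $1-\gamma$. We obtain

$$\mathbb E\sum_i\langle g_i,y-a_i\rangle\le4b+\frac{Jb}\epsilon+\frac{m\log(mJ)}{\epsilon B(x_*)}.\tag{14}$$

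For the extra leaf $x_*$, whose initial weight is $1-1/m$, the bound is instead $4B(x_*)+2/\epsilon$. Only conditional unbiasedness of $\hat g$ was used, so both bounds hold for reactive gains.

**Regret against the optimum.** Let the optimum be $x$, with $B(x)<m/2$. Put $b'=\max\{B(x),B(x_*)\}\le2B(x)$.

If $\|x-x_*\|^2<b'/m$, compare with the leaf $x_*$. By (3), the regret is at most $CJB(x)$.

Otherwise, apply (5) at $x_*$ with $b=b'$ and $r=\Delta=\|x-x_*\|$. This gives $m/B(x_*)\le b'/\log2$. Choose a power of two $b\in[B(x),2B(x))$. Its tree has a leaf within $2\sqrt{b/m}$ of $x$, so (3) and (14) bound the regret by $CJ^2B(x)$. ∎
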